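# Exact parameter conditions for the hybrid steepest-descent algorithm with multivalued demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine all step sizes $\alpha_k\in[0,1)$ and relaxation parameters $\beta_k\in(0,1]$ for which the hybrid steepest-descent algorithm converges strongly on every problem of the following class. The objective is strongly convex with Lipschitz gradient. The constraint is the common fixed point set of finitely many multivalued demicontractive mappings with prescribed constants, subject to the endpoint and demiclosedness conditions. There is one criterion for all finite dimensions $\ge2$ and a strictly stronger one for infinite dimensions. For example, take quasi-nonexpansive mappings, $\alpha_k=1/(k+2)$ and periodic $\beta_k$. In finite dimensions one relaxed step per period is enough. In infinite dimensions convergence is guaranteed exactly when no two consecutive steps are unrelaxed.

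## 1. INTRODUCTION AND PRELIMINARIES

Let $\mathcal H$ be a real Hilbert space and let $\Phi:\mathcal H\to\mathbb R$ be strongly convex with Lipschitz gradient $F=\nabla\Phi$. If a nonempty closed convex set $\Pi$ is given as a fixed point set, minimizing $\Phi$ over $\Pi$ amounts to the variational inequality

$$\text{find } u\in\Pi\ \text{ such that }\ \langle Fu,p-u\rangle\ge0\quad\forall p\in\Pi. \tag{1.1}$$

The hybrid steepest-descent algorithm (HSDA) was introduced for this problem by Yamada [11] and extended to certain quasi-nonexpansive mappings in [12]. For a demicontractive mapping $S$, Maingé [6] analyzed the relaxed form

$$z_k=x_k-\alpha_kFx_k,\qquad x_{k+1}=(1-\beta)z_k+\beta Sz_k. \tag{1.2}$$

Constant relaxations of quasi-nonexpansive mappings are also treated in [7, 10]. For Halpern's iteration with a constant relaxation of a nonexpansive mapping, the conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ are necessary and sufficient [3, 4, 9].

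The paper [1] extends (1.2) to a finite family of multivalued demicontractive mappings and lets $\beta=\beta_k$ vary. Its hypotheses, as printed, put no positive lower bound on $\beta_k$, and its experiment uses $\beta_k=1/(100k+1)$. In that generality some relation between the two sequences is needed (Example 4.1). This leads to the following question:

*For exactly which sequences $(\alpha_k)$ and $(\beta_k)$ does the algorithm of [1] always solve (1.1)?*

The usual way to handle degenerating relaxations is a termwise ratio condition. For one $\eta$-demicontractive mapping it reads $\beta_k<1-\eta$ and $\alpha_k=o(\beta_k(1-\eta-\beta_k))$, and we regard its sufficiency as known. For related viscosity schemes, conditions of this kind are shown in [13] to be sharp when the ratios have limits.

We answer the question in every dimension $\ge2$, with no regularity assumption on the sequences. The relaxation may tend to zero, reach the critical value $1-\eta$, or exceed it infinitely often. The answer depends on whether $\mathcal H$ is finite-dimensional. We have not found such a characterization, or this dependence on dimension, in the literature. Necessity refers to the whole class of mappings, which need not be continuous.

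Some ingredients are borrowed. The passage between demicontractive and quasi-nonexpansive mappings by relaxation and averaging is standard (see [2]). Estimating over intervals of bounded total step size comes from stochastic approximation [5]. Condition (C2) below has the form of Molchanov's criterion for discreteness of spectrum [8].

Section 2 states the conditions and the basic estimates. Section 3 proves the characterization, and Section 4 evaluates it for concrete parameters.

## 2. PRELIMINARIES

Let $CB(\mathcal H)$ be the family of nonempty closed bounded subsets of $\mathcal H$, with the Hausdorff metric $d_H$. A mapping $S:\mathcal H\to CB(\mathcal H)$ with $Fix(S)=\{p:p\in Sp\}\neq\emptyset$ is *$\eta$-demicontractive*, where $0\le\eta<1$, if

$$d_H(Sx,Sp)^2\le\|x-p\|^2+\eta\,d(x,Sx)^2\qquad(x\in\mathcal H,\ p\in Fix(S)).$$

For $\eta=0$ it is called *quasi-nonexpansive*. It satisfies the *endpoint condition* if $Sp=\{p\}$ for all $p\in Fix(S)$. It is *demiclosed* if $y_n\rightharpoonup y$, $w_n\in Sy_n$ and $y_n-w_n\to0$ imply $y\in Fix(S)$.

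Demicontractivity and the endpoint condition give $\|w-p\|^2\le\|x-p\|^2+\eta\|x-w\|^2$ for $w\in Sx$. Equivalently,

$$2\langle w-x,p-x\rangle\ge(1-\eta)\|w-x\|^2\qquad(w\in Sx,\ p\in Fix(S)). \tag{2.3}$$

Conversely, a point $p$ satisfying all these inequalities is a fixed point (take $x=p$). Hence $Fix(S)$ is closed and convex.

Fix $N\ge1$, constants $\eta_1,\dots,\eta_N\in[0,1)$, and weights $h_i>0$ with sum $1$. A *problem* consists of:

- demiclosed $\eta_i$-demicontractive mappings $S_i:\mathcal H\to CB(\mathcal H)$ with the endpoint condition, such that $\Pi=\bigcap_iFix(S_i)\ne\emptyset$;
- a function $\Phi$ whose gradient $F$ is $L$-Lipschitz and $\Psi$-strongly monotone, for some $L,\Psi>0$.

Then (1.1) has a unique solution $u$. Given $\alpha_k\in[0,1)$, $\beta_k\in(0,1]$ and $x_0\in\mathcal H$, the algorithm of [1] is

$$z_k=x_k-\alpha_kFx_k,\qquad x_{k+1}=(1-\beta_k)z_k+\beta_k\sum_{i=1}^Nh_iw_k^{(i)},\qquad w_k^{(i)}\in S_iz_k. \tag{2.4}$$

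**Definition 2.1.** The parameters $(\alpha_k,\beta_k)$ are *admissible in $\mathcal H$* if $x_k\to u$ strongly for every problem, every $x_0$ and every choice of the $w_k^{(i)}$.

We normalize the relaxation by setting

$$\kappa=\sum_{i=1}^N\frac{h_i}{1-\eta_i}\ge1,\qquad\lambda_k=\kappa\beta_k,\qquad\mu_k=\min\{\lambda_k,1\},$$

$$\gamma_k=\mu_k(1-\mu_k),\qquad\omega_k=\lambda_k-\mu_k.$$

The critical value is $\lambda_k=1$. The number $\gamma_k$ measures the dissipation of step $k$, and $\omega_k$ measures its overshoot.

An *interval* is a finite set of consecutive nonnegative integers. For a set $E$ of indices we write $\alpha(E)=\sum_{k\in E}\alpha_k$. We also write $\alpha[m,n)=\sum_{m\le k<n}\alpha_k$, and use the same notation for other sequences. Put

$$V(k)=\{j\ge k:\mu[k,j)\le\tfrac12\}\cup\{0\le j<k:\mu[j+1,k)\le\tfrac12\},\qquad E^*=\bigcup_{k\in E}V(k).$$

Thus $V(k)$ consists of the relaxation steps near the $k$-th gradient step. For $k\ge1$ it contains $k-1$ and $k$. Let $\widehat E$ denote the smallest interval containing a finite set $E$.

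The conditions for finite dimensions are:

**(C1)** $\sum_k\alpha_k=\infty$.

**(C2)** If $J_n$ are intervals with $\min J_n\to\infty$ and $\sup_n\gamma(J_n)<\infty$, then $\alpha(J_n)\to0$.

**(C3)** $\sup\{\omega(J):J\text{ an interval},\ \alpha(J)\le1\}<\infty$, and $\liminf_n\omega[0,n)/\alpha[0,n)=0$.

In infinite dimensions the last two are replaced by:

**(C2\*)** If $E_n$ are finite sets with $\min E_n\to\infty$ and $\sup_n\big(\gamma(E_n^*)+\alpha(\widehat{E_n})\big)<\infty$, then $\alpha(E_n)\to0$.

**(C3\*)** For every $\varepsilon>0$, $\sup\{\omega(J)-\varepsilon\alpha(J):J\text{ an interval}\}<\infty$.

**Lemma 2.1.**

1. *We have $\gamma(V(k))\le3/2$. For an interval $J$, $J^*=V(\min J)\cup J\cup V(\max J)$.*
2. *If (C2) fails, then (C2\*) fails for a sequence of intervals.*
3. *Under (C1) and (C2), the sets $V(k)$ are intervals, $\min V(k)\to\infty$, and $\alpha(V(k))\to0$. In particular $\alpha_k\to0$.*

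*Proof.* (1) Since $\gamma_j\le\min\{\mu_j,1/4\}$, each of the two parts of $V(k)$ has $\gamma$-sum at most $3/4$. The formula for $J^*$ follows from the definition.

(2) Pass to a subsequence with $\alpha(J_n)\ge\varepsilon>0$, and shorten the intervals so that $\varepsilon\le\alpha(J_n)\le\varepsilon+1$. By (1), $\gamma(J_n^*)$ is bounded.

(3) If $\sum\gamma_k<\infty$, then distant intervals with $\alpha(J_n)\ge1$ contradict (C2). Hence $\sum\mu_k=\infty$, which gives the first two claims. The third follows from (1) and (C2). ∎

For a sequence generated by (2.4), we put $g=Fu$, $\sigma=\Psi/2$ and

$$A_k=\|x_k-u\|,\qquad s_k=\max\{0,\langle g,u-z_k\rangle\},\qquad r_k=\Big(\frac1\kappa\sum_ih_i(1-\eta_i)\|w_k^{(i)}-z_k\|^2\Big)^{1/2}.$$

By demiclosedness, $z_{k_n}\rightharpoonup z$ and $r_{k_n}\to0$ imply $z\in\Pi$.

**Lemma 2.2.** *For all $k$ and all $p\in\Pi$,*

$$\|x_{k+1}-z_k\|\le\lambda_kr_k,\qquad r_k\le2d(z_k,\Pi),\qquad\|x_{k+1}-p\|\le e^{2\omega_k}\|z_k-p\|. \tag{2.5}$$

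*Suppose that $\alpha_k\le\Psi/L^2$ for $k\ge k_0$. Then, for $k\ge k_0$,*

$$A_{k+1}^2\le e^{-2\sigma\alpha_k}A_k^2+2\alpha_ks_k-\gamma_kr_k^2+\kappa\omega_kr_k^2, \tag{2.6}$$

$$A_{k+1}^2\le e^{4\omega_k}\big(e^{-2\sigma\alpha_k}A_k^2+2\alpha_ks_k\big), \tag{2.7}$$

$$A_{k+1}\le e^{2\omega_k}\big(e^{-\sigma\alpha_k}A_k+\alpha_k\|g\|\big). \tag{2.8}$$

*If moreover $n\ge k_0$ and $4\omega[k,n)\le\sigma\alpha[k,n)+M$ for all $k_0\le k\le n$, then*

$$A_n\le e^{M/2}\big(A_{k_0}+2e^\sigma\|g\|/\sigma\big). \tag{2.9}$$

*Proof.* Let $d_k=\kappa^{-1}\sum_ih_i(w_k^{(i)}-z_k)$, so that $x_{k+1}=z_k+\lambda_kd_k$. The Cauchy–Schwarz inequality gives $\|d_k\|\le r_k$, and (2.3) gives $2\langle d_k,p-z_k\rangle\ge r_k^2$. Hence $r_k\le2\|z_k-p\|$ and

$$\|x_{k+1}-p\|^2\le\|z_k-p\|^2-\lambda_k(1-\lambda_k)r_k^2=\|z_k-p\|^2-\gamma_kr_k^2+\lambda_k\omega_kr_k^2.$$

Since $1+4\lambda_k\omega_k=(1+2\omega_k)^2$, we obtain (2.5).

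For $k\ge k_0$ the mapping $G=Id-\alpha_kF$ is $e^{-\sigma\alpha_k}$-Lipschitz, because $1-2\Psi\alpha_k+L^2\alpha_k^2\le1-\Psi\alpha_k$. From $z_k-u=Gx_k-Gu-\alpha_kg$ we get

$$\|z_k-u\|\le e^{-\sigma\alpha_k}A_k+\alpha_k\|g\|,\qquad\|z_k-u\|^2\le e^{-2\sigma\alpha_k}A_k^2+2\alpha_ks_k.$$

This proves (2.6)–(2.8). Finally, iterating (2.8) gives

$$A_n\le e^{M/2}\Big(A_{k_0}+e^\sigma\|g\|\sum_{k<n}\alpha_ke^{-\sigma\alpha[k,n)/2}\Big),$$

and the sum is at most $\int_0^\infty e^{-\sigma t/2}dt=2/\sigma$. ∎

Our counterexamples are built by first choosing an orbit and then finding mappings that produce it.

**Lemma 2.3.** *Let $\Pi$ be nonempty, closed and convex, let $a\in\mathcal H$ and let $0<\Psi\le1$. Suppose that*

$$z_k=(1-\Psi\alpha_k)x_k+\Psi\alpha_ka,\qquad x_{k+1}=z_k+\lambda_k(t_k-z_k), \tag{2.10}$$

*where the $z_k$ are pairwise distinct and:*

*(I) $t_k\ne z_k$, and $\|t_k-p\|\le\|z_k-p\|$ for all $p\in\Pi$;*

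*(II) if $k_n\to\infty$, $z_{k_n}\rightharpoonup z$ and $t_{k_n}-z_{k_n}\to0$, then $z\in\Pi$.*

*Then $(x_k)$ is generated by (2.4) for a problem with $\Phi(x)=\frac\Psi2\|x-a\|^2$ and single-valued mappings $S_i$ satisfying $Fix(S_i)=\Pi$.*

*Proof.* Set $Tz_k=t_k$, and let $T$ be the metric projection onto $\Pi$ at all other points. By (I), no $z_k$ lies in $\Pi$, and $T$ is quasi-nonexpansive with $Fix(T)=\Pi$.

Suppose that $y_n\rightharpoonup y$ and $Ty_n-y_n\to0$. No single $z_k$ occurs infinitely often among the $y_n$. So some subsequence either avoids the orbit or has the form $z_{k_n}$ with $k_n\to\infty$. In both cases $y\in\Pi$. Thus $T$ is demiclosed.

The mappings $S_i=Id+(T-Id)/(1-\eta_i)$ are then demiclosed and satisfy (2.3) with $\eta=\eta_i$. For single-valued mappings this is $\eta_i$-demicontractivity. With these mappings, (2.4) becomes (2.10). ∎

In (2.10), $z_{k+1}$ is an injective function of $t_k$. In each construction below, $t_k$ may be chosen from a nondegenerate segment. We always discard the finitely many choices that would repeat an earlier $z_j$, so only (I) and (II) need checking.

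We shall use the numbers $\vartheta_k=\exp(-2^{-k-2})$, which satisfy

$$1/\sqrt2<\vartheta_k<1,\qquad\prod_k\vartheta_k=e^{-1/2},\qquad\sum_k(1-\vartheta_k)\le\tfrac12.$$

## 3. MAIN RESULTS

We prove two sufficiency lemmas and three necessity lemmas, and then combine them.

**Lemma 3.4.** *Conditions (C1), (C2\*) and (C3\*) imply admissibility in every Hilbert space.*

*Proof.* By Lemma 2.1, (C2) holds and $\alpha_k\to0$. By (C3\*), there is $M$ such that $4\omega(J)\le\sigma\alpha(J)+M$ for all intervals $J$. By (2.9), $(x_k)$ is bounded. Hence so are $(z_k)$, $(r_k)$ and $(s_k)$, and $\|Fx_k\|\le B$ for some $B$. Summing (2.6) gives a constant $C$ such that

$$\sum_{k\in J}\gamma_kr_k^2\le C(1+\alpha(J))\quad\text{for all intervals }J\text{ with }\min J\ge k_0. \tag{3.11}$$

We claim that, for intervals $J_n$ with $\min J_n\to\infty$ and $\sup_n\alpha(J_n)<\infty$,

$$\sum_{k\in J_n}\alpha_ks_k\to0. \tag{3.12}$$

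We may assume $g\ne0$. Fix $\varepsilon>0$ and let $E_n=\{k\in J_n:s_k\ge4\varepsilon\}$. Since $(s_k)$ is bounded and $\varepsilon$ is arbitrary, it suffices to prove $\alpha(E_n)\to0$. By (C2\*), it is enough to bound $\gamma(E_n^*)$.

Boundedness, demiclosedness and (1.1) give $\delta>0$ such that $r_j<\delta$ implies $s_j\le\varepsilon$. Decrease $\delta$ so that $\kappa\delta\|g\|\le\varepsilon$. Take $n$ so large that $B\|g\|\alpha(V(k))\le\varepsilon$ for all $k\in J_n$.

Let $j\in E_n^*$ with $r_j<\delta$, and choose $k\in E_n$ with $j\in V(k)$. Put $I_j=[k,j)$ if $j\ge k$, and $I_j=[j+1,k)$ if $j<k$. Then $I_j\subset E_n^*$ and $\mu(I_j)\le1/2$. In particular $\lambda_i=\mu_i\le2\gamma_i$ on $I_j$. Since $\|z_{i+1}-z_i\|\le\lambda_ir_i+B\alpha_{i+1}$, we have

$$3\varepsilon\le s_k-s_j\le\|g\|\Big(\sum_{i\in I_j}\lambda_ir_i+\lambda_jr_j+B\alpha(V(k))\Big)\le\|g\|\sum_{i\in I_j}\lambda_ir_i+2\varepsilon.$$

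The Cauchy–Schwarz inequality now yields

$$\frac{\varepsilon^2}{\|g\|^2}\le\mu(I_j)\sum_{i\in I_j}\lambda_ir_i^2\le\sum_{i\in I_j}\gamma_ir_i^2.$$

Multiply by $\gamma_j$ and sum over these $j$. If $i\in I_j$, then $j\in V(i)$, so each $i$ is counted with total weight at most $3/2$. For the remaining $j\in E_n^*$ we have $\gamma_j\le\gamma_jr_j^2/\delta^2$. Therefore

$$\gamma(E_n^*)\le\Big(\frac1{\delta^2}+\frac{3\|g\|^2}{2\varepsilon^2}\Big)\sum_{i\in J_n^*}\gamma_ir_i^2.$$

The right side is bounded, by (3.11) and Lemma 2.1. This proves (3.12).

Now fix $\tau>0$. For large $n$, choose $m=m(n)$ with $\tau\le\alpha[m,n)\le\tau+1$. By (C1), $m(n)\to\infty$. Iterating (2.7) gives

$$A_n^2\le e^{M-\sigma\tau}\sup_kA_k^2+2e^{M+\sigma(\tau+1)}\sum_{m\le k<n}\alpha_ks_k.$$

Let $n\to\infty$, using (3.12), and then let $\tau\to\infty$. We get $A_n\to0$. ∎

**Lemma 3.5.** *If $\dim\mathcal H<\infty$, then (C1), (C2) and (C3) imply admissibility.*

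*Proof.* Again $\alpha_k\to0$. Let $W$ be the supremum in (C3).

*Step 1: a bounded subsequence.* By (C1) and (C3), the sequence $4\omega[k_0,n)-\sigma\alpha[k_0,n)$ is unbounded below. It therefore attains a new minimum for infinitely many $n$. For these $n$, (2.9) applies with $M=0$. Hence $\liminf A_n<\infty$.

*Step 2: one interval.* For large $m$, let $m'$ be the least index with $\alpha[m,m')\ge1/2$. Then $\alpha[m,m')\le1$. Fix $R>0$ and consider indices $m$ with $A_m\le R$. Constants below may depend on $R$, and $o(1)$ refers to $m\to\infty$ through such indices.

By (2.8), $A_k\le e^{2W}(R+\|g\|)$ for $m\le k\le m'$. So on this range $z_k$, $r_k$ and $s_k$ are uniformly bounded, and $\|Fx_k\|\le B$ for some $B$. By (2.6), $\sum_{m\le k<m'}\gamma_kr_k^2$ is uniformly bounded as well.

Put $D_k=d(z_k,\Pi)$ and fix $\varepsilon\in(0,1/2)$. By (C2), $\gamma(I)\to\infty$ uniformly over intervals $I\subset[m,m')$ with $\alpha(I)\ge\varepsilon$. Thus $\min_{j\in I}r_j\to0$ uniformly. By compactness and demiclosedness, for large $m$ every such $I$ contains an index $j$ with $D_j\le\varepsilon$.

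By (2.5), $D_{i+1}\le e^{2\omega_i}D_i+B\alpha_{i+1}$. Let $m\le k<m'$.

- If $\alpha[m,k+1)\ge\varepsilon$, use the shortest interval $I$ ending at $k$ with $\alpha(I)\ge\varepsilon$. This gives $D_k\le e^{2W}(1+B)\varepsilon$.
- Otherwise, $D_k\le e^{2W}(d(x_m,\Pi)+B\varepsilon)$.

The first case includes $k=m'-1$. Also $r_k\le2D_k$, and $s_k\le\|g\|D_k$ by (1.1). Since $\varepsilon$ is arbitrary, (2.5) and (2.6) give a constant $C$ such that

$$d(x_{m'},\Pi)=o(1),\qquad A_k^2\le e^{-2\sigma\alpha[m,k)}A_m^2+C\,d(x_m,\Pi)+o(1), \tag{3.13}$$

uniformly for $m\le k\le m'$.

*Step 3: iteration.* Apply Step 2 to the subsequence from Step 1. The resulting indices $m'$ give a subsequence along which $A_k\le R$, for a new $R$, and $d(x_k,\Pi)\to0$.

Use (3.13) with this $R$. Choose $m_0$ far out in that subsequence and put $m_{j+1}=m_j'$. If $m_0$ is large enough, induction shows that the error terms in the second relation of (3.13) total at most $(1-e^{-\sigma})R^2$, and that $A_{m_j}\le R$ for all $j$. It follows that $A_{m_{j+1}}^2\le e^{-\sigma}A_{m_j}^2+o(1)$, so $A_{m_j}\to0$. By (3.13), $A_k\to0$. ∎

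In the next construction the orbit crosses the gaps of $E_n$ close to a direction $e_n$. There the relaxation steps cost it little norm. Demiclosedness permits this because $e_n\rightharpoonup0$.

**Lemma 3.6.** *Suppose that $\dim\mathcal H\ge2$ and (C2) fails, or that $\dim\mathcal H=\infty$ and (C2\*) fails. Then, for some problem, $(x_k)$ does not converge weakly to $u$.*

*Proof.* After passing to a subsequence, there are finite sets $E_n$ with $\max E_n<\min E_{n+1}$ and

$$\alpha(E_n)\ge\varepsilon>0,\qquad\gamma(E_n^*)\le K,\qquad\alpha(\widehat{E_n})\le K.$$

If (C2) fails, we take the $E_n$ to be intervals, by Lemma 2.1.

For consecutive elements $m<k$ of $E_n$, call the indices in $[m,k)\setminus V(k)$ *passive of level $n$*. They form an initial part $[m,l)$ of $[m,k)$, possibly empty, with $l<k$. All indices that are not passive are *active*. If $k\in E_n$, every $j<k$ in $V(k)$ is active. If the $E_n$ are intervals, every index is active.

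*The orbit.* Choose orthonormal vectors $f_1,f_2$. If there are passive indices, extend them to an orthonormal system by $e_1,e_2,\dots$. Put $b=(f_1+f_2)/\sqrt2$, $\Pi=\{0\}$, $\Psi=1/2$, $a=2b$ and $x_0=b$. Define

$$z_k=(1-\alpha_k/2)x_k+\alpha_kb,\qquad x_{k+1}=(1-\mu_k)z_k+\mu_k\theta_k\|z_k\|v_k,\qquad\theta_k\in(\vartheta_k,1).$$

Here $v_k=e_n$ if $k$ is passive of level $n$. If $k$ is active, $v_k$ is one of $f_1,f_2$ having the smaller inner product with $z_k$. All iterates are nonzero and have nonnegative coordinates.

This is (2.10) with $t_k-z_k=(\mu_k/\lambda_k)(\theta_k\|z_k\|v_k-z_k)$, where $1/\kappa\le\mu_k/\lambda_k\le1$. We have $\|t_k\|<\|z_k\|$, which gives (I).

For active $k$, $\langle z_k,v_k\rangle\le\|z_k\|/\sqrt2$, and so $\|t_k-z_k\|\ge\|z_k\|/(\sqrt2\kappa)$. Along passive indices tending to infinity, $v_k\rightharpoonup0$. These two facts give (II).

*Gain on $E_n$.* Let $c(x)=\langle x,b\rangle/\|x\|$. We always have $c(z_j)\ge c(x_j)\ge0$ and $\|x_{j+1}\|\le\|z_j\|$. For active $j$,

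$$\langle x_{j+1},b\rangle\ge\big((1-\mu_j)c(x_j)+\mu_j/2\big)\|z_j\|, \tag{3.14}$$

and hence $c(x_{j+1})\ge(1-\mu_j)c(x_j)+\mu_j/2$.

Let $k\in E_n$. The indices $j<k$ in $V(k)$ either have $\mu$-sum greater than $1/2$ or fill $[0,k)$. Since $c(x_0)=1$, both cases give $c(x_k)\ge(1-e^{-1/2})/2>1/6$. Taking the inner product of $z_k$ with $x_k/\|x_k\|$, we obtain

$$\|z_k\|\ge e^{-\alpha_k}\|x_k\|\ \text{ for all }k,\qquad\|z_k\|\ge e^{-\alpha_k}\|x_k\|+\alpha_k/6\ \text{ for }k\in E_n. \tag{3.15}$$

*Loss between elements of $E_n$.* Since $\langle z_j,v_j\rangle\ge0$,

$$\|x_{j+1}\|^2\ge\theta_j^2(1-2\gamma_j)\|z_j\|^2\ge\theta_j^2e^{-4\gamma_j}\|z_j\|^2.$$

Put $P_j=\prod_{i<j}\theta_ie^{-\alpha_{i+1}}$ and $y_j=z_j/P_j$. Then, for all $j$,

$$\|y_{j+1}\|\ge e^{-2\gamma_j}\|y_j\|. \tag{3.16}$$

If $j$ is passive of level $n$, we also have

$$\langle y_{j+1},e_n\rangle\ge(1-\mu_j)\langle y_j,e_n\rangle+\mu_j\|y_j\|\ge\langle y_j,e_n\rangle. \tag{3.17}$$

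Let $m\le l<k$ be as above, and put $I=[m,l)\cap V(m)$. We claim that

$$\|y_l\|\ge e^{-6\gamma(I)}\|y_m\|. \tag{3.18}$$

If $I=[m,l)$, this follows from (3.16). Otherwise $\mu(I)>1/2$. With $q=\prod_{j\in I}(1-\mu_j)$, (3.16) and (3.17) give

$$\|y_l\|\ge\langle y_l,e_n\rangle\ge(1-q)e^{-2\gamma(I)}\|y_m\|.$$

Here $q\le e^{-1/2}$, so $1-q\ge e^{-2q}$. Moreover $q\le\min_{j\in I}(1-\mu_j)\le\gamma(I)/\mu(I)\le2\gamma(I)$. This proves (3.18).

Both $I$ and $[l,k)$ lie in $E_n^*$. Combining (3.15), (3.16) and (3.18), we get

$$\|y_k\|\ge\exp\big(-6\gamma([m,k)\cap E_n^*)\big)\|y_m\|+\frac{\alpha_k}{6P_k}.$$

At $k=\min E_n$ we have $\|y_k\|\ge\alpha_k/(6P_k)$. Iterating up to $k_n=\max E_n$ gives

$$\|z_{k_n}\|\ge\frac{e^{-6K}}6\sum_{k\in E_n}\alpha_k\frac{P_{k_n}}{P_k}\ge\frac\varepsilon6e^{-7K-1/2}.$$

The index $k_n$ is active, so (3.14) yields $\langle x_{k_n+1},b\rangle\ge\|z_{k_n}\|/6$. Hence $(x_k)$ does not converge weakly to $u=0$. ∎

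In the next two lemmas we use the elementary bounds

$$1+2\omega_k\ge e^{\omega_k/\kappa},\qquad1-\Psi\alpha_k\ge e^{-2\Psi\alpha_k}\quad(0<\Psi\le\tfrac12). \tag{3.19}$$

**Lemma 3.7.** *If $\dim\mathcal H=\infty$ and (C3\*) fails, then $(x_k)$ is unbounded for some problem.*

*Proof.* Let $\omega(J)-\varepsilon\alpha(J)$ be unbounded above, and put $\Psi=\min\{1/2,\varepsilon/(2\kappa)\}$. By (3.19), the products

$$Q(J)=\prod_{k\in J}(1+2\omega_k)(1-\Psi\alpha_k)$$

are unbounded. Each factor is at most $2\kappa$, and is at most $1$ when $\omega_k=0$. So we can choose successive disjoint intervals $J_n=[m_n,l_n)$, $n\ge1$, with $\omega_{m_n}>0$ and $Q(J_n\setminus\{m_n\})\ge4^n$.

Take an orthonormal system $e_0,e_1,e_1',e_2,e_2',\dots$. Put $\Pi=\{0\}$ and

$$x_0=a=e_0+\sum_{n\ge1}2^{-n}(e_n+e_n').$$

In (2.10), obtain $t_k$ from $z_k$ by multiplying its coordinates by the following factors.

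- For $e_0$, use a factor in $(1-\frac1{2\kappa},1-\frac1{4\kappa})$.
- For $e_n$, use $-1$ if $k\in J_n$ and $\omega_k>0$, use $0$ if $k\ge l_n$, and use $1$ otherwise.
- For $e_n'$, use the same factor as for $e_n$, except that the factor is $1$ at $k=m_n$.

The $e_0$-coordinate stays positive, so (I) holds. The modulus of each fixed coordinate of $z_k$ is eventually at most $4\kappa\|t_k-z_k\|$, so (II) holds.

The $e_n$- and $e_n'$-coordinates of $z_{m_n}$ both equal $2^{-n}$. Those of $x_{m_n+1}$ differ by $2\lambda_{m_n}2^{-n}\ge2^{-n}$. Each later iteration $k\in J_n$ multiplies the modulus of this difference by $(1+2\omega_k)(1-\Psi\alpha_k)$. Hence $|\langle x_{l_n},e_n-e_n'\rangle|\ge2^n$. ∎

**Lemma 3.8.** *Suppose that $\dim\mathcal H\ge2$, that (C1) and (C2) hold, and that (C3) fails. Then, for some problem, $(x_k)$ does not converge weakly to $u$.*

*Proof.* We treat the two parts of (C3) separately.

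**Case A.** For some $\varepsilon>0$, $\omega[0,n)\ge\varepsilon\alpha[0,n)$ for all large $n$.

Take $\Pi=\{0\}$, $a=0$, $x_0\ne0$ and $\Psi=\min\{1/2,\varepsilon/(4\kappa)\}$. Let $x_{k+1}=\xi_kz_k$, where

$$\xi_k\in[1-2\lambda_k,1),\qquad|\xi_k|\ge\vartheta_k(1+2\omega_k).$$

Such $\xi_k$ can be found near $1$ if $\lambda_k\le1$, and near $1-2\lambda_k$ otherwise. Then $t_k$ is $z_k$ times a factor in $[-1,1)$, so (I) holds. By (3.19), $\|x_k\|\to\infty$ and $\|z_k\|\to\infty$, so (II) is vacuous.

**Case B.** There are intervals with $\alpha(J)\le1$ and $\omega(J)$ arbitrarily large.

Since $\omega_k\le\kappa$ and (C1) holds, these intervals move off to infinity. Split each into at most $\omega(J)^{1/2}+1$ intervals of $\alpha$-sum at most $\omega(J)^{-1/2}+\max_J\alpha_k$, and keep the one with the largest $\omega$-sum. Since $\alpha_k\to0$, this gives intervals $J_n$ with $\alpha(J_n)\to0$ and $\omega(J_n)\to\infty$. Put $\rho_n=\alpha(J_n)^{1/2}+\omega(J_n)^{-1/3}$. Then

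$$\rho_n\to0,\qquad\alpha(J_n)=o(\rho_n),\qquad\rho_n^2\,\omega(J_n)\to\infty. \tag{3.20}$$

Passing to a subsequence, we may assume that $\rho_n\le1/2$ and that the indices are partitioned into successive intervals $G_1,J_1,G_2,J_2,\dots$ with $\alpha(G_n)\ge7$.

*The orbit.* Work in a plane of $\mathcal H$. Take $\Pi=[-1,1]\times\{0\}$, $\Psi=1$ and $x_0=a=(0,1)$, so that $u=0$. Write $z_k=(X_k,Y_k)$ and $x_{k+1}=(X_k+\delta_k,\xi_kY_k)$. For $k\in G_n\cup J_n$, use the first of the following rules that applies.

1. If $|Y_k|>\rho_n$, take $\delta_k=0$ and $\xi_k\in(1-\beta_k/2,1-\beta_k/4)$.
2. If $k\in J_n$, $\omega_k>0$ and $X_k<1/2$, take $\delta_k=\omega_kY_k^2/(3\lambda_k)$ and $\xi_k\in(-1,-\vartheta_k)$.
3. Otherwise, take $\delta_k=0$ and $\xi_k\in(\max\{\vartheta_k,1-\lambda_k\},1)$.

We also choose $\xi_k$ so that $Y_{k+1}\neq0$. By induction, $|Y_k|\le1$ and $0\le X_k\le X_k+\delta_k\le5/6$.

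Put $b_k=(1-\xi_k)/\lambda_k$, so that $t_k-z_k=(\delta_k/\lambda_k,-b_kY_k)\ne0$. For $p\in\Pi$,

$$\|t_k-p\|^2-\|z_k-p\|^2\le5\delta_k/\lambda_k-b_k(2-b_k)Y_k^2.$$

Under rules 1 and 3 the right side is negative, since $0<b_k\le1$. Under rule 2 we have $1/\lambda_k<b_k<2/\lambda_k$. Then $b_k(2-b_k)\ge2\omega_k/\lambda_k^2$, and the right side is again negative. This proves (I).

Under rule 1, $|Y_k|\le4\kappa\|t_k-z_k\|$. Under the other rules, $|Y_k|\le\rho_n$. This proves (II).

*The orbit stays off the axis during $J_n$.* If $k\in G_n$ and $Y_k\le\rho_n$, then

$$Y_{k+1}\ge Y_k-(1-\vartheta_k)+\alpha_{k+1}/2.$$

Since $|Y_k|\le1$ and $\alpha(G_n)\ge7$, we must have $Y_k>\rho_n$ for some $k\in G_n$. For the rest of $G_n$, the second coordinate is positive and gradient steps do not decrease it.

Now let $k\in J_n$ with $|Y_k|\le\rho_n$. Estimating from the last use of rule 1 before $k$, we find, for large $n$,

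$$|Y_k|\ge\tfrac12e^{-1/2}\rho_n-2\alpha(J_n)\ge\rho_n/4.$$

*The orbit moves along $\Pi$.* Each use of rule 1 in $J_n$ with $\omega_k>0$ has $\beta_k>1/\kappa$, and so lowers $|Y|$ by at least $\rho_n/(4\kappa)$. Gradient steps in $J_n$ raise $|Y|$ by at most $\alpha(J_n)\le1$ in total. Hence these uses have $\omega$-sum at most $8\kappa^2/\rho_n=o(\omega(J_n))$.

Suppose that $X_k<1/2$ throughout $J_n$. For large $n$, rule 2 is then used on indices of $\omega$-sum at least $\omega(J_n)/2$. Thus

$$\sum_{k\in J_n}\delta_k\ge\frac{\rho_n^2\,\omega(J_n)}{96\kappa}.$$

Gradient steps in $J_n$ lower the first coordinate by at most $\alpha(J_n)$ in total. By (3.20), this contradicts the bound $5/6$ for large $n$. So infinitely many $x_k$ have first coordinate at least $1/2$. ∎

**Theorem 3.1.** *Fix $N$, $(\eta_i)$ and $(h_i)$, and let $\alpha_k\in[0,1)$ and $\beta_k\in(0,1]$.*

1. *If $2\le\dim\mathcal H<\infty$, the parameters are admissible in $\mathcal H$ if and only if (C1), (C2) and (C3) hold.*
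2. *If $\dim\mathcal H=\infty$, they are admissible in $\mathcal H$ if and only if (C1), (C2\*) and (C3\*) hold.*

*When the conditions hold, (2.4) converges strongly to the solution of (1.1) for every Lipschitz, strongly monotone operator $F$, whether or not it is a gradient. When they fail, even weak convergence to $u$ fails for some $x_0$, some single-valued $S_i$ and some $\Phi(x)=\frac\Psi2\|x-a\|^2$.*

*Proof.* Sufficiency follows from Lemmas 3.4 and 3.5, whose proofs do not use that $F$ is a gradient.

If (C1) fails, take $S_i=Id$, $\Phi=\frac12\|\cdot\|^2$ and $x_0\ne0$. Then $x_k\to\prod_j(1-\alpha_j)x_0\ne0=u$. Necessity of the other conditions follows from Lemmas 3.6–3.8, whose examples have the form given in Lemma 2.3. ∎

**Corollary 3.1.** *If (C1) and (C3\*) hold and $\alpha_k=o(\gamma_{k-1}+\gamma_k)$, then the parameters are admissible in every Hilbert space.*

*Proof.* Since $k-1,k\in V(k)$, we have $\alpha(E)\le o(1)\gamma(E^*)$ as $\min E\to\infty$. So (C2\*) holds, and Lemma 3.4 applies. ∎

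The next corollary covers the whole range $\beta_k\le\min_i(1-\eta_i)/2$ considered in [1].

**Corollary 3.2.** *Let $\dim\mathcal H\ge2$ and $\limsup_k\beta_k<1/\kappa$. The parameters are admissible if and only if $\sum\alpha_k=\infty$ and*

$$\alpha(J_n)\to0\quad\text{for all intervals }J_n\text{ with }\min J_n\to\infty\text{ and }\sup_n\beta(J_n)<\infty. \tag{3.21}$$

*Proof.* For some $c>0$ and all large $k$, we have $\omega_k=0$ and $c\mu_k\le\gamma_k\le\mu_k=\kappa\beta_k$. So (3.21) is equivalent to (C2), and under (C1) both (C3) and (C3\*) hold. It remains to derive (C2\*) from (C1) and (C2).

Let $E_n$ be as in (C2\*). Cover $E_n$ from left to right by the intervals $V(k)\cap[k,\infty)$, where $k$ is each time the first uncovered element of $E_n$. These intervals are disjoint subsets of $E_n^*$. For large $n$ each has $\gamma$-sum at least $c/2$, so their number is bounded. By Lemma 2.1(3), $\alpha(E_n)\to0$. ∎

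**Remark 3.1.** Suppose that $\alpha_k>0$ and $\sum\alpha_k=\infty$. Let $q$ equal $\beta_k/\alpha_k$ on successive subintervals of $[0,\infty)$ of lengths $\alpha_k$. Then (3.21) says that $\int_t^{t+\varepsilon}q\to\infty$ as $t\to\infty$, for every $\varepsilon>0$. This is Molchanov's condition [8] for $-d^2/dt^2+q$ to have discrete spectrum.

## 4. EXAMPLES AND RESULTS

We now evaluate the criteria for vanishing, critical and supercritical relaxation.

**Example 4.1 (vanishing relaxation).** Let $\mathcal H=\mathbb R$ and $Sx=\{-5x\}$, which is the selection used in the experiment of [1]. This mapping is $2/3$-demicontractive, with $\Pi=\{0\}$. Take $\Phi(x)=\frac12(x-1)^2$, $x_0\in[0,1]$ and $\alpha_k=\beta_k=1/(100k+101)$. These data satisfy the printed hypotheses of [1, Theorem 3.1]. However, $x_k\in[0,1]$ and

$$x_{k+1}-\tfrac17=(1-7\beta_k)(x_k-\tfrac17)+6\beta_k^2(x_k-1).$$

Hence $x_k\to1/7$, which is not feasible. With the same $\beta_k$, the choice $\alpha_k=1/((k+3)\log(k+3))$ is admissible by Corollary 3.1.

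No termwise comparison of $\alpha_k$ with $\beta_k$ is necessary. Take $\alpha_k=1/(k+2)$, with $\lambda_k=1/2$ when $k$ is a square and $\lambda_k=2^{-k-1}$ otherwise. Then $\alpha_k/\beta_k\to\infty$ along the non-squares. Yet (3.21) holds, because an interval of bounded $\beta$-sum contains boundedly many squares.

**Example 4.2 (periodic relaxation).** Let $\alpha_k=1/(k+2)$ and let $(\beta_k)$ have period $d$. Then the parameters are admissible:

- for $2\le\dim\mathcal H<\infty$, exactly when all $\lambda_k\le1$ and some $\lambda_k<1$;
- for $\dim\mathcal H=\infty$, exactly when all $\lambda_k\le1$ and no two consecutive $\lambda_k$ equal $1$.

Indeed, a value $\lambda_k>1$ violates (C3) and (C3\*), and $\lambda_k\equiv1$ violates (C2). In the remaining cases, intervals of bounded $\gamma$-sum have bounded length, so (C2) holds.

If no two consecutive values equal $1$, Corollary 3.1 applies. If $\lambda_{k-1}=\lambda_k=1$ on a residue class modulo $d$, then $V(k)=\{k-1,k\}$ on that class. Let $E_n$ be the part of the class lying in $[n,2n)$. Then $\gamma(E_n^*)=0$ and $\alpha(\widehat{E_n})\le1$, while $\alpha(E_n)\to(\log2)/d$. So (C2\*) fails.

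**Example 4.3 (rare full steps).** Let $\kappa>1$, $\alpha_k=1/(k+2)$ and $\Lambda\subset\mathbb N$. Put $\beta_k=1$ if $k=2^n$ with $n\in\Lambda$, and $\beta_k=1/(2\kappa)$ otherwise.

Then $\gamma_{k-1}+\gamma_k\ge1/4$ for large $k$, so (C2\*) holds. Also $\alpha[2^m,2^n)=(n-m)\log2+O(1)$. Hence (C3) holds exactly when $\Lambda$ has lower density zero. Condition (C3\*) holds exactly when $\Lambda$ has upper Banach density zero, that is, when $\sup_m|\Lambda\cap[m,m+n)|=o(n)$.

TABLE 1. Admissibility for $\alpha_k=1/(k+2)$.

| Relaxation | $2\le\dim\mathcal H<\infty$ | $\dim\mathcal H=\infty$ |
|---|---|---|
| $\lambda_k\equiv1$ | no | no |
| $(\lambda_k)$ repeats $(1,\frac12)$ | yes | yes |
| $(\lambda_k)$ repeats $(1,1,\frac12)$ | yes | no |
| Example 4.3, $\Lambda=\mathbb N$ | no | no |
| Example 4.3, $\Lambda$ the squares | yes | yes |
| Example 4.3, $\Lambda=\bigcup_j[j^3,j^3+j)$ | yes | no |

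**Conclusion.** We have characterized the admissible parameters of the multivalued HSDA in every Hilbert space of dimension at least two. In finite dimensions, a small residual puts a bounded iterate near the feasible set in norm, so it is enough to test the dissipation on intervals. In infinite dimensions it gives only weak proximity, so the dissipation must be tested on arbitrary finite sets and the overshoot must be uniformly sparse. The conditions remain sufficient on the real line and for smaller classes, such as continuous or nonexpansive mappings. We do not claim that they are necessary there.

## REFERENCES

[1] Arfat, Y.; Kumam, P.; Khan, M. A. A.; Cho, Y. J. A hybrid steepest-descent algorithm for convex minimization over the fixed point set of multivalued mappings. *Carpathian J. Math.* **39** (2023), 303–314.

[2] Cegielski, A. Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337 (2023).

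[3] Chidume, C. E.; Chidume, C. O. Iterative approximation of fixed points of nonexpansive mappings. *J. Math. Anal. Appl.* **318** (2006), 288–295.

[4] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[5] Kushner, H. J.; Clark, D. S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, 1978.

[6] Maingé, P.-E. Convex minimization over the fixed point set of demicontractive mappings. *Positivity* **12** (2008), 269–280.

[7] Maingé, P.-E. The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. *Comput. Math. Appl.* **59** (2010), 74–79.

[8] Molchanov, A. M. On conditions for discreteness of the spectrum of self-adjoint differential equations of the second order (in Russian). *Trudy Moskov. Mat. Obshch.* **2** (1953), 169–199.

[9] Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Amer. Math. Soc.* **135** (2007), 99–106.

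[10] Wongchan, K.; Saejung, S. On the strong convergence of viscosity approximation process for quasinonexpansive mappings in Hilbert spaces. *Abstr. Appl. Anal.* (2011), Article ID 385843.

[11] Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 473–504.

[12] Yamada, I.; Ogura, N. Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. *Numer. Funct. Anal. Optim.* **25** (2004), 619–655.

[13] Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint, arXiv:2612.09454 (2026).
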